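# Point cloud matching via principal axes: the noise thresholds of the Umeyama algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the problem of matching two point clouds that differ by an unknown relabeling, an unknown orthogonal map and noise. The problem arises in shape registration and in the unsupervised alignment of embeddings. A classical method, the Umeyama algorithm, aligns the principal axes of the two clouds and then solves a linear assignment problem. For $n$ Gaussian points in dimension $d=o(\log n)$, it was known to come within a factor $d^3$ of the information-theoretic noise thresholds. Whether it attains them when $d$ grows was open.

We determine both of its thresholds up to constant factors. They are $\min\{n^{-2/d},n^{-1/d}/d\}$ for exact recovery and $n^{-1/d}/\sqrt{\min\{d\log d,\log n\}}$ for almost exact recovery. The algorithm is therefore optimal for exact recovery up to dimension $(1+o(1))\log n/\log\log n$ and suboptimal beyond. For almost exact recovery it is suboptimal in every growing dimension. The proof shows that linear assignment tolerates rotations of angle $n^{-1/d}$, whereas nearest neighbor rounding tolerates only $n^{-2/d}$.

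## 1 Introduction

In the geometric matching problem we are given two sets of $n$ points in $\mathbb R^d$, stored as the rows of matrices $X$ and $Y$. The second set is a noisy and shuffled copy of the first, and the goal is to find the shuffle. Each set is known only up to an orthogonal map, so the data amount to two weighted graphs, $A=XX^T$ and $B=YY^T$. Applications include shape registration and translation between word embeddings without a dictionary [GJB19, HW18].

The natural formulation is the Procrustes–Wasserstein problem

$$\min_{\pi\in\mathcal S_n}\ \min_{Q\in O(d)}\ \sum_{i=1}^n|x_{\pi(i)}-Qy_i|^2. \tag{1.1}$$

Wang, Wu, Xu and Yolou [WWXY22] analyzed (1.1) for standard Gaussian points, Gaussian noise of level $\sigma$, and $d=o(\log n)$. Its solution recovers the permutation exactly if $\sigma\ll n^{-2/d}$, and up to $o(n)$ errors if $\sigma\ll n^{-1/d}$. They also showed that these conditions are essentially necessary for any method. However, a grid search over $O(d)$ takes superpolynomial time once $d$ grows.

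**Alignment of principal axes.** The Umeyama algorithm [Ume88], in the form considered in [WWXY22], searches only among the $2^d$ orthogonal maps that send the principal axes of one cloud to those of the other. It runs in polynomial time when $d=O(\log n)$. Its success is not obvious, because the population covariance is the identity and the axes come entirely from sampling fluctuations. Nevertheless, [WWXY22] found that it performs very well in simulations, and left its analysis open.

Gong and Li [GL24] then proved that it achieves exact recovery if $\sigma\ll d^{-3}n^{-2/d}$, and almost exact recovery if $\sigma\ll d^{-3}n^{-1/d}$. This settles bounded dimensions. For growing $d$, it does not say whether the algorithm loses anything relative to (1.1).

**Contributions.** We answer this question for all growing $d=o(\log n)$. Define

$$\delta:=n^{-1/d},\qquad \sigma_{\rm ex}:=\min\Big\{\delta^2,\frac{\delta}{d}\Big\},\qquad \sigma_{\rm alm}:=\frac{\delta}{\sqrt{\min\{d\log d,\ \log n\}}}.$$

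- We prove that the fraction of correctly matched points tends to one if $\sigma\ll\sigma_{\rm alm}$, and to zero if $\sigma\gg\sigma_{\rm alm}$ (Theorem 1).
- We prove that the probability of exact recovery tends to one if $\sigma\ll\sigma_{\rm ex}$, and to zero if $\sigma\gg\sigma_{\rm ex}$ (Theorem 2). For $d\le\log n/\log\log n$, this is the information-theoretic threshold.
- We show that the assignment step is needed for this optimality. Nearest neighbor rounding loses a factor of order $d$, even with the best choice of signs (Theorem 3).

### 1.1 Related work

**Matching with an unknown rotation.** The closest works are [WWXY22] and [GL24], discussed above. Even, Ganassali, Maier and Massoulié [EGMM24] give information-theoretic results for a transport loss, and analyze one step of an alternating method under polynomially small noise. When $d$ exceeds a large power of $\log n$, polynomial-time matching at constant correlation is possible for point clouds [NSX26] and for random geometric graphs [HJLL26]. These two results do not cover $d=o(\log n)$.

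**Matching with a known rotation.** When $Q$ is known, (1.1) is a linear assignment problem, whose recovery thresholds are studied in [DCK19, KNW22]. Our Lemma 5 adapts their first moment computation over cycles. Optimality of an assignment is equivalent to cyclical monotonicity [Roc66], and a small planar rotation violates this property only on long cycles [Asp70]. We use a quantitative form of this fact.

**Gaps and eigenvectors of Gaussian matrices.** The smallest gap of the Gaussian Orthogonal Ensemble is bounded in [BKL18], and its limit law is found in [FTW19]. The stability of eigenvectors under Gaussian perturbations is studied in [AB12]. We need two-sided estimates in two different norms, and we prove them directly.

### 1.2 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Limits are taken as $n\to\infty$, "w.h.p." means with probability tending to one, and $f\ll g$ means $f=o(g)$. The letters $c,C$ denote positive absolute constants that may change from line to line. A sign matrix is a diagonal matrix with entries $\pm1$. A GOE matrix is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it.

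The standard Gaussian measure on $\mathbb R^d$ is $\gamma$. Bounding its density on a ball gives

$$(ct/\sqrt d)^d\le\gamma(B(w,t))\le(t\sqrt{e/d})^d. \tag{1.2}$$

The upper bound always holds. The lower bound holds for $|w|\le3\sqrt d$ and $t\le2\sqrt d$.

## 2 Algorithms

### 2.1 The Umeyama algorithm

> **Algorithm 1** (Umeyama)
>
> **Input:** $A=XX^T$ and $B=YY^T$. **Output:** a permutation $\hat\pi$.
>
> 1. Let $U,V\in\mathbb R^{n\times d}$ contain unit eigenvectors of $A,B$ for their $d$ largest eigenvalues, in decreasing order.
> 2. For each sign matrix $S$, maximize $\sum_i(USV^T)_{\pi(i),i}$ over $\pi\in\mathcal S_n$.
> 3. Let $(\hat\pi,\hat S)$ attain the largest value, and return $\hat\pi$.

**Remark 1 (Complexity).** The algorithm solves $2^d$ linear assignment problems, in total time $O(2^dn^3)$.

We will work with an equivalent geometric description. Let $\Sigma_X=X^TX/n$ and $\Sigma_Y=Y^TY/n$, and let the columns of $O_X,O_Y$ be their ordered eigenvectors. Define the whitened points $a_i=\Sigma_X^{-1/2}x_i$ and $b_i=\Sigma_Y^{-1/2}y_i$, which form the rows of $\tilde X$ and $\tilde Y$. Up to signs, $\sqrt n\,U=\tilde XO_X$ and $\sqrt n\,V=\tilde YO_Y$. Therefore $(\hat\pi,\hat S)$ minimizes $E(\pi,Q_S)$, where

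$$E(\pi,Q):=\sum_{i=1}^n|a_{\pi(i)}-Qb_i|^2,\qquad Q_S:=O_XSO_Y^T.$$

### 2.2 Rounding by linear assignment and a sufficiency lemma

A cycle is a sequence $i_1,\dots,i_\ell$ of $\ell\ge2$ distinct indices, with $i_{\ell+1}=i_1$. To each cycle we associate three nonnegative numbers $L,R,N$, given by

$$L^2=\sum_k|a_{i_{k+1}}-a_{i_k}|^2,\qquad R^2=\sum_k|a_{i_k}|^2,\qquad N^2=\sum_k|b_{i_k}-a_{i_k}|^2.$$

**Lemma 1.** *Let $Q$ be orthogonal.*

*(i) If every cycle satisfies $\|Q-I\|\min\{\ell L,R\}+N<L/2$, then $\mathrm{id}$ is the unique minimizer of $E(\cdot,Q)$.*

*(ii) If $\mathrm{id}$ minimizes $E(\cdot,Q)$, then every closed sequence of indices, with repetitions allowed, satisfies*

$$\sum_k|a_{i_k}-Qb_{i_k}|^2\le\sum_k|a_{i_{k+1}}-Qb_{i_k}|^2.$$

*Proof.* The difference $E(\pi,Q)-E(\mathrm{id},Q)$ is a sum over the cycles of $\pi$. Put $v_k=a_{i_k}-a_{i_{k+1}}$. Half of the contribution of one cycle is

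$$\sum_k\langle v_k,Qb_{i_k}\rangle=\frac{L^2}2+\sum_k\langle v_k,(Q-I)a_{i_k}\rangle+\sum_k\langle v_k,Q(b_{i_k}-a_{i_k})\rangle.$$

By Cauchy–Schwarz, the last two sums are at most $\|Q-I\|LR$ and $LN$ in absolute value. Since $\sum_kv_k=0$, we may replace $a_{i_k}$ by $a_{i_k}-a_{i_1}$ in the first of them. As $|a_{i_k}-a_{i_1}|\le\sqrt\ell L$, that sum is also at most $\|Q-I\|\ell L^2$. This proves (i).

For (ii), split the closed sequence into cycles and loops, and add the corresponding inequalities. ∎

In words, a rotation cannot spoil a cycle of length much smaller than $1/\|Q-I\|$, however close together its points are.

### 2.3 The generative model

Let $x_i,z_i$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $y_i=x_{\pi^*(i)}+\sigma z_i$ with $\sigma>0$. Algorithm 1 commutes with relabeling, so we take $\pi^*=\mathrm{id}$. Then $\operatorname{overlap}(\hat\pi)$ denotes the fraction of fixed points of $\hat\pi$. Our positive and negative results hold in the following regimes, respectively:

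$$\text{(A)}\quad 2\le d=O(\log n),\qquad\qquad\text{(B)}\quad d\to\infty\ \text{ and }\ d=o(\log n).$$

Regime (B) is contained in (A), and it implies $\delta\to0$.

Let $G=[X\ Z]^T[X\ Z]/n$. Standard covariance estimates [Ver18] give, w.h.p.,

$$\|G-I\|\le n^{-1/3}. \tag{2.1}$$

We use this event without further mention. On it, $\Sigma_X$ and $\Sigma_Y/(1+\sigma^2)$ are within $n^{-1/3}$ of $I$. If $\sigma\le1$, we also have $\|\Sigma_Y-\Sigma_X\|\le C\sigma$, hence $\|\Sigma_Y^{-1/2}-\Sigma_X^{-1/2}\|\le C\sigma$. Consequently,

$$|b_i-a_i|\le C\sigma(|x_i|+|z_i|),\qquad\|\tilde Y-\tilde X\|\le C\sigma\sqrt n. \tag{2.2}$$

## 3 Theoretical results

Section 3.1 measures how far the candidate maps $Q_S$ are from the identity. The Frobenius distance governs almost exact recovery, which is treated in Section 3.2. The operator distance governs exact recovery, which is treated in Section 3.3. Section 3.4 concerns nearest neighbor rounding.

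### 3.1 Misalignment of the principal axes

**Proposition 1.** *The following statements hold, with minima taken over sign matrices.*

*(i) Under (A), if $\sigma\le1$, then $\min_S\|Q_S-I\|=O_P(\sigma d)$.*

*(ii) Under (A), if $\sigma\ll\sigma_{\rm alm}$, then $\min_S\|Q_S-I\|_F=o_P(\delta\sqrt d)$.*

*(iii) Under (B), if $0<h\ll\min\{1,\sigma d\}$, then $\min_S\|Q_S-I\|/h\to\infty$ in probability.*

*(iv) Under (B), if $\sigma\gg\sigma_{\rm alm}$, then $\min_S\|Q_S-I\|_F/(\delta\sqrt d)\to\infty$ in probability.*

The proof rests on the following estimates, established in Appendix A.

**Lemma 2.** *Let $\lambda_1>\dots>\lambda_d$ be the eigenvalues of a GOE matrix, and let $g_k=\lambda_k-\lambda_{k+1}$.*

*(i) For all $u>0$, $\sum_k\mathbb P(g_k\le u)\le d^2u^2/16$.*

*(ii) $\mathbb E\sum_{k}\sum_{l\ge k+2}(\lambda_k-\lambda_l)^{-2}\le d^2/4$.*

*(iii) Let $u\le d^{-1/2}$. With probability at least $1-C/(du)^2$, at least $cd^2u^2$ odd indices $k$ satisfy $g_k\le u$.*

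*Proof of Proposition 1.*

**Reduction to the GOE.** Consider an $m\times m$ standard Wishart matrix with $n$ degrees of freedom. If $m^3/n\to0$, its total variation distance to $nI+\sqrt n\,\mathrm{GOE}$ tends to zero [JL15, BDER16]. We apply this to $nG$, with $m=2d$.

Let $W_{11},W_{12},W_{22}$ be the $d\times d$ blocks of the GOE matrix. Up to shifts and positive factors, $\Sigma_X$ becomes $W_{11}$ and $\Sigma_Y$ becomes $W_{11}+\sigma(W_{12}+W_{12}^T)+\sigma^2W_{22}$. We may therefore assume that $O_X$ and $O_Y$ are the eigenvector matrices of $W$ and $W+\tau H$. Here $W,H$ are independent GOE matrices and $\tau=\sigma\sqrt{2+\sigma^2}$.

**Upper bound in operator norm.** We use the Gaussian interpolation of Maurey and Pisier [Pis86]. Let $W_t=W\cos t+H\sin t$ for $0\le t\le T:=\arctan\tau\le\tau$. For each $t$, the matrices $W_t$ and $\dot W_t$ are independent GOE matrices.

Almost surely, the spectrum is simple along the whole path. Indeed, the eigenvalues are Lipschitz in $t$, so this follows from Lemma 2(i) and a union bound over finer and finer grids. We can thus choose eigenvector matrices $O_t$ that are smooth in $t$, and it suffices to bound $O_T-O_0$.

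The matrix $\Omega=O_t^T\dot O_t$ has zero diagonal and entries $\Omega_{kl}=\xi_{kl}/(\lambda_l-\lambda_k)$, where $\xi=O_t^T\dot W_tO_t$. Up to conjugation by a sign matrix, $\xi$ is a GOE matrix independent of the eigenvalues of $W_t$. This conjugation affects none of the bounds below.

Let $\zeta_k=|\Omega_{k,k+1}|$, with $\zeta_0=\zeta_d=0$. Let $\Omega'$ be the part of $\Omega$ supported on $|k-l|\ge2$. Lemma 2 gives

$$\sum_k\mathbb P(\zeta_k>x)\le\min\{d,\ d^2/x^2\},\qquad\mathbb E\|\Omega'\|_F^2\le d^2. \tag{3.1}$$

Hence $\mathbb E\|\Omega\|\le2\,\mathbb E\max_k\zeta_k+d\le5d$. Integrating in $t$ gives $\mathbb E\|O_T-O_0\|\le5\tau d$, which proves (i).

**Upper bound in Frobenius norm.** Fix $x\ge\sqrt d$ and define

$$p_k=\int_0^T\Big(|\Omega'e_k|+\sum_{j=k-1}^k\zeta_j\mathbf 1_{\zeta_j\le x}\Big)dt,\qquad q_k=\int_0^T\sum_{j=k-1}^k\zeta_j\mathbf 1_{\zeta_j>x}\,dt.$$

The $k$-th column of $O_T-O_0$ has norm at most $\min\{2,p_k+q_k\}$. Integrating the tail bound in (3.1) yields

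$$\mathbb E\sum_kp_k^2\le C\tau^2d^2\Big(1+\log\frac x{\sqrt d}\Big),\qquad\mathbb E\sum_kq_k\le\frac{4\tau d^2}x.$$

If $d\log d\le\log n$, take $x=d$. Then $\mathbb E\|O_T-O_0\|_F\le C\tau d\sqrt{\log d}=o(\delta\sqrt d)$.

Otherwise, write $\tau=\varepsilon\delta/\sqrt{\log n}$ with $\varepsilon\to0$, and take $x=1/\tau$. Since $\min\{2,p+q\}^2\le2p^2+4q$, we get

$$\mathbb E\|O_T-O_0\|_F^2\le C\tau^2d^2\Big(1+\log\frac1{\tau\sqrt d}\Big)\le C\varepsilon^2\delta^2d\cdot\frac d{\log n}\Big(1+\log\frac1\varepsilon+\frac{2\log n}d\Big).$$

The right-hand side is $o(\delta^2d)$, which proves (ii).

**Lower bounds.** Let $\beta_k$ be the distance, up to sign, between the $k$-th columns of $O_X$ and $O_Y$. For every $S$ we have $\|Q_S-I\|\ge\max_k\beta_k$ and $\|Q_S-I\|_F^2\ge\sum_k\beta_k^2$.

**Claim 1.** *Let $u\le d^{-1/2}$. With probability at least $1-C/(du)^2$, at least $cd^2u^2$ indices satisfy $\beta_k\ge\frac13\min\{1,\tau/u\}$.*

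*Proof.* We follow Assouad's method [Ass83]. Condition on the spectrum of $W$. Since $H$ is orthogonally invariant, the law of $(\beta_k)$ is the same for every $W$ with this spectrum.

For odd $k<d$, let $\phi_k=\min\{1,\tau/g_k\}$ and draw an independent fair bit. Starting from $\operatorname{diag}(\lambda)$, we construct $W$ by rotating the coordinates $(k,k+1)$ by the angle $\phi_k$ whenever the bit equals one.

The two possible $2\times2$ blocks differ by $\sqrt2g_k\sin\phi_k\le\sqrt2\tau$ in Frobenius norm. In this norm, the noise $\tau H$ has standard deviation $\sqrt2\tau$ in every direction. The two laws of the corresponding block of $W+\tau H$ are therefore at total variation distance less than $1/2$. So we may generate each block, independently with probability $1/2$, from a law that does not depend on its bit.

Given the set of such blocks and the matrix $W+\tau H$, their bits are still independent and fair. The two candidates for the $k$-th eigenvector of $W$ are at distance $2\sin(\phi_k/2)$ up to sign. Hence at least one value of the bit gives $\beta_k\ge\sin(\phi_k/2)\ge\phi_k/3$. It follows that $\beta_k\ge B_k\phi_k/3$, where the $B_k$ are independent Bernoulli variables with parameter $1/4$. Lemma 2(iii) and Chebyshev's inequality finish the proof. ∎

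For (iii), fix $K>0$ and take $u=\min\{d^{-1/2},\tau/(3Kh)\}$. Then $du\to\infty$, and Claim 1 gives $\max_k\beta_k\ge Kh$ w.h.p.

For (iv), choose $\omega\to\infty$ such that $\omega\le\delta^{-1/2}$ and $\tau':=\omega\sigma_{\rm alm}\le\tau$. Note that $\tau'\sqrt d\le\sqrt\delta$ for large $n$. Consider the scales $u_j=2^j\max\{\tau',d^{-3/4}\}$, $j\ge0$, that do not exceed $d^{-1/2}$. Their number $J$ satisfies

$$J\ge\min\Big\{\frac12\log\frac1\delta,\ \frac14\log d\Big\}\ge\frac{\min\{d\log d,\log n\}}{4d}.$$

With probability $1-O(d^{-1/2})$, the conclusion of Claim 1 holds at all these scales. Then, for each $j$, at least $cd^2u_j^2$ indices satisfy $\beta_k\ge r_j:=\tau'/(3u_j)$. Since $\sum_{j:\,r_j\le\beta_k}r_j^2\le\frac43\beta_k^2$, we obtain

$$\sum_k\beta_k^2\ge c\sum_jr_j^2d^2u_j^2\ge cJ\tau'^2d^2\ge c\,\omega^2\delta^2d.$$

This proves (iv). ∎

### 3.2 The threshold for almost exact recovery

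**Theorem 1.** *The output of Algorithm 1 has the following properties.*

*(i) Under (A), if $\sigma\ll\sigma_{\rm alm}$, then $\operatorname{overlap}(\hat\pi)\to1$ in probability.*

*(ii) Under (B), if $\sigma\gg\sigma_{\rm alm}$, then $\operatorname{overlap}(\hat\pi)\to0$ in probability.*

We need two lemmas, proved in Appendices B and C. Together they show that the best spurious matching costs about $\delta^2d$ per point. The first is a variant of the analysis of (1.1) in [WWXY22]. The second is the usual dyadic transport bound (see [FG15]), with the dependence on $d$ made explicit.

**Lemma 3.** *Assume (A). For every $\eta\in(0,1)$ there is $\varepsilon>0$ such that the following holds w.h.p. Whenever a matrix $M$ with $\|M\|\le2$ and a permutation $\pi$ satisfy $\sum_i|x_{\pi(i)}-Mx_i|^2\le\varepsilon^2\delta^2nd$, the permutation moves at most $\eta n$ points.*

**Lemma 4.** *Assume (B), and let $\mu_n$ be the empirical measure of $n$ independent standard Gaussian vectors. For large $n$, its quadratic Wasserstein distance to $\gamma$ satisfies $\mathbb E\,\mathcal W_2^2(\mu_n,\gamma)\le C\delta^2d$.*

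*Proof of Theorem 1.* Write $\hat Q=Q_{\hat S}$.

**Below the threshold.** By optimality, (2.2) and Proposition 1(ii),

$$E(\hat\pi,\hat Q)^{1/2}\le\min_SE(\mathrm{id},Q_S)^{1/2}\le\sqrt n\min_S\|Q_S-I\|_F+C\sigma\sqrt{nd}=o_P(\delta\sqrt{nd}).$$

Replacing each $b_i$ by $a_i$ changes the left-hand side by at most $C\sigma\sqrt{nd}$. Thus $M=\Sigma_X^{1/2}\hat Q\Sigma_X^{-1/2}$ satisfies $\sum_i|x_{\hat\pi(i)}-Mx_i|^2=o_P(\delta^2nd)$. Lemma 3 now gives (i).

**The optimal cost is always small.** Let $\mu_a,\mu_b$ be the empirical measures of the whitened points. We apply Lemma 4 to the $x_i$ and to the $y_i/\sqrt{1+\sigma^2}$. With (2.1), it shows that $\mu_a$ and $\mu_b$ are within $O_P(\delta\sqrt d)$ of $\gamma$.

The measure $\gamma$ is invariant under $\hat Q$, and an optimal coupling of two $n$-point empirical measures can be taken to be a permutation. Hence, for every $\sigma$,

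$$E(\hat\pi,\hat Q)\le n\big(\mathcal W_2(\mu_a,\gamma)+\mathcal W_2(\mu_b,\gamma)\big)^2=O_P(\delta^2nd). \tag{3.2}$$

**Correct matches are expensive above the threshold.** Let $\varrho=(1+\sigma^2)^{-1/2}$. By (2.1), $\|\tilde Y^T\tilde X/n-\varrho I\|\le Cn^{-1/3}\le C\delta^2$. Using $\|\hat Q-I\|_F^2=2d-2\operatorname{Tr}\hat Q\le4d$, we find

$$\frac{E(\mathrm{id},\hat Q)}n\ge2d(1-\varrho)+\varrho\|\hat Q-I\|_F^2-C\delta^2d\ge\frac12\|\hat Q-I\|_F^2-C\delta^2d.$$

By Proposition 1(iv), $E(\mathrm{id},\hat Q)/(\delta^2nd)\to\infty$ in probability.

**Concluding the proof.** Fix $\eta>0$ and let $w_i=(x_i,z_i)\in\mathbb R^{2d}$. The slabs $\{w:|\langle w,v\rangle|\le\eta|v|/4\}$, $v\ne0$, have Gaussian measure at most $\eta/4$ and form a class of VC dimension $O(d)$. By uniform convergence [Ver18], w.h.p. each slab contains at most $\eta n/2$ of the $w_i$. For every $v$ and every set $F$ of at least $\eta n$ indices, it follows that

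$$\sum_{i\in F}\langle w_i,v\rangle^2\ge\frac{\eta^3}{32}n|v|^2\ge\frac{\eta^3}{64}\sum_{i=1}^n\langle w_i,v\rangle^2.$$

Each coordinate of $a_i-\hat Qb_i$ has the form $\langle w_i,v\rangle$, with $v$ not depending on $i$. If $\hat\pi$ has at least $\eta n$ fixed points, then $E(\hat\pi,\hat Q)\ge\eta^3E(\mathrm{id},\hat Q)/64$. By (3.2), this event has probability tending to zero. ∎

### 3.3 The threshold for exact recovery

**Theorem 2.** *The output of Algorithm 1 has the following properties.*

*(i) Under (A), if $\sigma\ll\sigma_{\rm ex}$, then $\hat\pi=\pi^*$ w.h.p.*

*(ii) Under (B), if $\sigma\gg\sigma_{\rm ex}$, then $\hat\pi\ne\pi^*$ w.h.p.*

The proof uses three auxiliary results. The first shows that only short cycles can have unusually small steps. These are the cycles that Lemma 1 protects from rotations.

**Lemma 5.** *Let $\varepsilon\in(0,1/8]$. Put $t_\ell=\varepsilon\delta^2$ for $\ell<1/\delta$, and $t_\ell=\varepsilon\delta$ for $\ell\ge1/\delta$. With probability at least $1-8\varepsilon$, every cycle, of any length $\ell$, satisfies*

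$$\sum_k|x_{i_{k+1}}-x_{i_k}|^2\ge t_\ell^2\sum_k\big(|x_{i_k}|^2+|z_{i_k}|^2\big).$$

*Proof.* Fix a cycle, and call the two sums $P_1$ and $P_2$. The quadratic form $P_1$ has eigenvalues $\nu_j=2-2\cos(2\pi j/\ell)$, for $0\le j<\ell$, each with multiplicity $d$. Moreover, $\prod_{j\ge1}\nu_j=\ell^2$. Therefore

$$\mathbb P(P_1\le t^2P_2)\le\mathbb E\,e^{(P_2-P_1/t^2)/4}=2^{d\ell}\prod_j\big(1+\nu_j/t^2\big)^{-d/2}\le\Big(\frac{2^\ell t^{\ell-1}}\ell\Big)^d.$$

There are at most $n^\ell=\delta^{-d\ell}$ cycles of length $\ell$. For either value of $t_\ell$, the union bound over these cycles is at most $(4\varepsilon)^{d(\ell-1)}$. Summing over $\ell\ge2$ gives the result. ∎

The second result shows that $\delta$ is the largest order of rotation that linear assignment can absorb.

**Lemma 6.** *Assume (B) and $\sigma\le\delta$. W.h.p., every orthogonal $Q$ for which $\mathrm{id}$ minimizes $E(\cdot,Q)$ satisfies $\|Q-I\|\le C\delta$.*

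*Proof.* Let $\mathbb B=B(0,\sqrt d)$, and let $D(w)$ be the distance from $w$ to the set $\{x_i:|z_i|\le2\sqrt d\}$. For $w\in\mathbb B$ and $t\le2\sqrt d$, (1.2) gives

$$\mathbb P(D(w)>t)\le\exp\big(-(ct/(\delta\sqrt d))^d\big).$$

In particular, w.h.p. $D(0)\le\sqrt d$, and then $D\le2\sqrt d$ on $\mathbb B$. The same tail bound gives $\mathbb E\min\{D(w),2\sqrt d\}^{2d}\le2(\delta\sqrt d/c)^{2d}$. By Markov's inequality, w.h.p. the average of $D^{2d}$ over $\mathbb B$ is at most $(C\delta\sqrt d)^{2d}$. Jensen's inequality then yields

$$\frac1{\operatorname{vol}(\mathcal D)}\int_{\mathcal D}D^2\le C\delta^2d\quad\text{for all }\mathcal D\subseteq\mathbb B\text{ with }\operatorname{vol}(\mathcal D)\ge4^{-d}\operatorname{vol}(\mathbb B). \tag{3.3}$$

Let $Q\ne I$, and let $\theta\in(0,\pi]$ be its largest rotation angle, so that $\|Q-I\|\le\theta$. Set $\ell=\lceil2\pi/\theta\rceil$ and $\alpha=2\pi/\ell\in[\theta/2,\theta]$. We define a subspace $F$ and an orthogonal map $\Gamma$, equal to the identity on $F^\perp$, as follows.

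- If $\theta<\pi$, then $F$ is a plane on which $Q$ rotates by $\theta$, and $\Gamma$ rotates $F$ by $\alpha$ in the same direction.
- If $\theta=\pi$, then $F$ is a line on which $Q=-I$, and $\Gamma=-I$ on $F$.

In both cases $\Gamma^\ell=I$, and $\Gamma$ commutes with $Q$.

Let $P_F$ be the projection onto $F$. The set $\mathcal D=\{w\in\mathbb B:|P_Fw|\ge\sqrt d/2\}$ is invariant under $\Gamma$ and contains a ball of radius $\sqrt d/4$. By (3.3), some $w\in\mathcal D$ satisfies $\ell^{-1}\sum_{k=1}^\ell D(\Gamma^kw)^2\le C\delta^2d$.

Let $i_k$ be an index attaining $D(\Gamma^kw)$. By (2.1) and (2.2), both $a_{i_k}$ and $b_{i_k}$ are within $D(\Gamma^kw)+C\delta\sqrt d$ of $\Gamma^kw$. If $\mathrm{id}$ is a minimizer, then Lemma 1(ii) and Minkowski's inequality give

$$|w-Qw|-|\Gamma w-Qw|\le C\delta\sqrt d. \tag{3.4}$$

On the other hand,

$$|w-Qw|^2-|\Gamma w-Qw|^2=4|P_Fw|^2\Big(\sin^2\frac\theta2-\sin^2\frac{\theta-\alpha}2\Big)\ge c\theta^2d,$$

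and both norms are at most $\theta\sqrt d$. The left-hand side of (3.4) is thus at least $c\theta\sqrt d$, so $\theta\le C\delta$. ∎

The third result, proved in Appendix D, provides very close pairs in prescribed positions.

**Lemma 7.** *Assume (B). There is a constant $\Lambda$ such that, with $\rho=\Lambda\delta^2\sqrt d$, the following holds w.h.p. For all unit vectors $v,f$, there are $i\neq j$ such that*

$$\max\big\{|x_i-\sqrt d\,v|,\ |z_i|,\ |z_j+\sqrt d\,f|\big\}\le\frac{\sqrt d}{100},\qquad|x_j-x_i-\rho f|\le\frac\rho{100}.$$

*Proof of Theorem 2.*

**The correct signs give the correct permutation.** Suppose that $\sigma\ll\sigma_{\rm ex}$. By Proposition 1(i), some sign matrix $S^*$ satisfies $\theta:=\|Q_{S^*}-I\|=o_P(\delta)$. Fix $\varepsilon$ and work on the event of Lemma 5.

For a given cycle, put $m^2=\sum_k(|x_{i_k}|^2+|z_{i_k}|^2)$. By (2.1) and (2.2), we have $L\ge t_\ell m/2$, $R\le2m$ and $N\le C\sigma m$. We bound $\min\{\ell L,R\}$ by its first term when $\ell<1/\delta$, and by its second term otherwise. This gives, for all cycles,

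$$\theta\min\{\ell L,R\}+N\le\frac C\varepsilon\Big(\frac\theta\delta+\frac\sigma{\delta^2}\Big)L.$$

The factor in parentheses is $o_P(1)$, and $\varepsilon$ is arbitrary. By Lemma 1(i), w.h.p. $\mathrm{id}$ is the unique minimizer of $E(\cdot,Q_{S^*})$.

**The algorithm selects the correct signs.** Since $\sigma_{\rm ex}\le\sigma_{\rm alm}$, Theorem 1 shows that $\hat\pi$ moves $o_P(n)$ indices. For a fixed set $F$ of rows, $\|X_F\|\le\sqrt{|F|}+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$. A union bound over sets of size $o(n)$ therefore gives $\|X_F\|=o_P(\sqrt n)$ when $F$ is the set of moved indices.

Let $u_k,v_k$ be the columns of $U,V$. The last bound implies $\max_k|u_k\circ\hat\pi-u_k|=o_P(1)$. By (2.2), we also have $\|US^*-V\|\le\theta+C\sigma=o_P(1)$. Hence $\langle u_k\circ\hat\pi,v_k\rangle=S^*_{kk}+o_P(1)$, uniformly in $k$.

The matrix $\hat S$ maximizes $\sum_kS_{kk}\langle u_k\circ\hat\pi,v_k\rangle$, so $\hat S=S^*$ w.h.p. This proves (i).

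**Failure above the threshold.** If $\sigma\ge\delta$, then $\sigma\gg\sigma_{\rm alm}$ and Theorem 1(ii) applies. Passing to subsequences, we may therefore assume that $\sigma\le\delta$, and that either $\sigma\gg\delta/d$ or $\sigma\gg\delta^2$. By Lemma 6, w.h.p. the equality $\hat\pi=\mathrm{id}$ implies $\|\hat Q-I\|\le C\delta$.

If $\sigma\gg\delta/d$, this bound is ruled out by Proposition 1(iii) with $h=\delta$.

If $\sigma\gg\delta^2$, the bound gives $\|M-I\|=o(1)$ for $M=\Sigma_X^{-1/2}\hat Q\Sigma_Y^{-1/2}$. Take any pair $i,j$ from Lemma 7. The vector $(x_j-x_i)/\rho$ is within $0.01$ of $f$. Since $\rho\ll\sigma\sqrt d$, the vector $(y_j-y_i)/(\sigma\sqrt d)$ is within $0.03$ of $-f$. Therefore

$$\langle a_j-a_i,\hat Q(b_j-b_i)\rangle=(x_j-x_i)^TM(y_j-y_i)<0.$$

The transposition of $i$ and $j$ then has smaller cost than $\mathrm{id}$, so $\hat\pi\ne\mathrm{id}$. ∎

**Remark 2 (Comparison with [GL24]).** In regime (A), which is the one treated in [GL24], we improve the sufficient condition for exact recovery by a factor between $d^2$ and $d^3$. For almost exact recovery, the factor is at least $d^{5/2}/\sqrt{\log d}$. In regime (B), neither condition can be improved further in order.

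**Remark 3 (When the algorithm is optimal).** The threshold $\sigma_{\rm ex}$ has the optimal order $n^{-2/d}$ if and only if $d\,n^{-1/d}=O(1)$. This holds for $d\le\log n/\log\log n$, and fails for $d\ge(1+\varepsilon)\log n/\log\log n$. In contrast, $\sigma_{\rm alm}\ll n^{-1/d}$ whenever $d\to\infty$.

### 3.4 Nearest neighbor rounding

A simpler rounding rule matches each point separately. We say that *nearest neighbor rounding succeeds* if there is a sign matrix $S$ for which every $Q_Sb_i$ is strictly closer to $a_i$ than to any other $a_j$.

**Theorem 3.** *Assume (B). Nearest neighbor rounding succeeds w.h.p. if $\sigma\ll\delta^2/d$, and fails w.h.p. if $\delta^2/d\ll\sigma\le\delta^2$.*

*Proof.* In the first case, Proposition 1(i) and (2.2) give an $S$ with $|Q_Sb_i-a_i|\le o_P(\delta^2)(|x_i|+|z_i|)$, uniformly in $i$. Lemma 5 with $\ell=2$ gives $|a_j-a_i|\ge c\varepsilon\delta^2(|x_i|+|z_i|)$ for all $j\ne i$, with probability at least $1-8\varepsilon-o(1)$. As $\varepsilon$ is arbitrary, success follows.

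In the second case, Proposition 1(iii) shows that w.h.p. $\theta:=\|Q_S-I\|\gg\delta^2$, uniformly in $S$. Choose unit vectors $v,f$ with $(Q_S-I)v=\theta f$, and take $i,j$ from Lemma 7. By (2.1) and (2.2),

$$Q_Sb_i-a_i=\theta\sqrt d\,f',\qquad a_j-a_i=\rho f'',$$

where $f'$ and $f''$ are within $0.02$ of $f$. Since $\rho\ll\theta\sqrt d$, the point $Q_Sb_i$ is closer to $a_j$ than to $a_i$. ∎

## 4 Concluding remarks

We have located, up to constant factors, both noise thresholds of the Umeyama algorithm for Gaussian point clouds of growing dimension $d=o(\log n)$. The errors in the principal axes come mainly from unusually small eigenvalue gaps. The smallest gap limits exact recovery, while gaps at many scales together limit almost exact recovery.

Several questions remain open.

- Our negative results require $d=o(\log n)$. For $d$ proportional to $\log n$, we only have the sufficient conditions of Theorems 1(i) and 2(i).
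- We do not describe the critical windows. When $\sigma$ has order $\delta/d\ll\delta^2$, we expect the probability of success to be governed by the law of the smallest gap [FTW19].
- For anisotropic data the eigenvalue gaps are different, and it would be useful to know how the thresholds depend on the population spectrum.

## A Proof of Lemma 2

On the chamber $\lambda_1>\dots>\lambda_d$, the eigenvalues have density $\mathcal Z^{-1}\Delta(\lambda)e^{-|\lambda|^2/4}$, where $\Delta=\prod_{k<l}(\lambda_k-\lambda_l)$. Fix $k$ and write $(\lambda_k,\lambda_{k+1})=(m+g/2,m-g/2)$. The density becomes $g\,h_k$. For fixed $m$ and fixed remaining eigenvalues,

$$h_k\ \propto\ e^{-g^2/8}\prod_{l\ne k,k+1}\Big((m-\lambda_l)^2-\frac{g^2}4\Big)_+,$$

which is continuous and nonincreasing in $g$. Hence $g_k$ has a density of the form $g\,\psi_k(g)$, with $\psi_k$ nonincreasing.

**Part (i).** The polynomial $\Delta$ is harmonic and homogeneous of degree $\binom d2$. The divergence of the field $\mathcal Z^{-1}e^{-|\lambda|^2/4}\nabla\Delta$ therefore integrates to $-\frac12\binom d2$ over the chamber.

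On the wall $g_k=0$, the inward normal component of this field is $\sqrt2h_k$. The surface element is $\sqrt2\,dm\prod_{l\ne k,k+1}d\lambda_l$. So the outward flux through this wall is $-2\psi_k(0)$, and the divergence theorem gives

$$\sum_k\psi_k(0)=\frac{d(d-1)}8. \tag{A.1}$$

Since $\mathbb P(g_k\le u)\le\psi_k(0)u^2/2$, part (i) follows.

**Part (ii).** Integrating $-\partial_gh_k$ over all variables yields

$$\psi_k(0)=\mathbb E\Big[-\frac{\partial_g\log h_k}{g}\Big]=\frac14+\frac12\,\mathbb E\sum_{l\ne k,k+1}\frac1{(\lambda_k-\lambda_l)(\lambda_{k+1}-\lambda_l)}.$$

All terms are positive, and those with $l\ge k+2$ are at least $(\lambda_k-\lambda_l)^{-2}$. Summing over $k$ and using (A.1) gives (ii).

**Part (iii).** Let $u_0=24/\sqrt d$. Since $\mathbb E(\lambda_1-\lambda_d)\le4\sqrt d$, the expected number of gaps larger than $u_0$ is at most $d/6$. There are at least $d/3$ odd indices $k<d$, so $\sum_{k\text{ odd}}\mathbb P(g_k\le u_0)\ge d/6$. Because $\psi_k$ is nonincreasing, so is $\mathbb P(g_k\le u)/u^2$. Thus

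$$\sum_{k\text{ odd}}\mathbb P(g_k\le u)\ge cd^2u^2\qquad\text{for }u\le u_0.$$

In particular, $f=\sum_{k\text{ odd}}(1-g_k/u)_+$ has mean at least $cd^2u^2$.

To bound its variance, we use the Brascamp–Lieb inequality [BL76]. For a probability density $e^{-\Phi}$ on an open convex set, with $\nabla^2\Phi\succ0$, it states that

$$\operatorname{Var}f\le\mathbb E\langle\nabla f,(\nabla^2\Phi)^{-1}\nabla f\rangle.$$

In our case $\nabla^2\Phi\succeq\frac12I+\sum_kg_k^{-2}\nabla g_k\nabla g_k^T$. By Cauchy–Schwarz and part (i),

$$\operatorname{Var}f\le\mathbb E\sum_k\frac{g_k^2}{u^2}\mathbf 1_{g_k\le u}\le\frac{d^2u^2}{16}.$$

Since $f$ is at most the number of odd $k$ with $g_k\le u$, Chebyshev's inequality proves (iii). ∎

## B Proof of Lemma 3

The set $\{\|M\|\le2\}$ has an $\varepsilon\delta$-net of size at most $(5/(\varepsilon\delta))^{d^2}=e^{o(n)}$. By (2.1), $\|X\|_F\le2\sqrt{nd}$. So we may replace $M$ by a point of the net, at the price of increasing the bound on the sum to $9\varepsilon^2\delta^2nd$.

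Suppose that $\pi$ moves more than $\eta n$ points. Deleting one arc $i\to\pi(i)$ from each cycle leaves more than $\eta n/2$ arcs, which form disjoint paths. At least $m=\lceil\eta n/4\rceil$ of them satisfy

$$|x_{\pi(i)}-Mx_i|\le6\varepsilon\delta\sqrt{d/\eta}.$$

Fix $M$ and a set of $m$ arcs forming disjoint paths, and reveal the points in order along each path. By (1.2), each arc satisfies the last inequality with conditional probability at most $(10\varepsilon/\sqrt\eta)^d/n$. There are at most $2^nn^m$ such sets of arcs. The total probability is thus at most $e^{o(n)}2^n(10\varepsilon/\sqrt\eta)^{dm}$, which tends to zero if $\varepsilon$ is small enough in terms of $\eta$. ∎

## C Proof of Lemma 4

We may assume $d\ge8$. For $j\ge0$, let $m_j=\frac12\sum_K|\mu_n(K)-\gamma(K)|$, where $K$ ranges over the dyadic cubes of side $2^{-j}$. The sum $\sum_K\sqrt{\gamma(K)}$ factorizes over coordinates, and is at most $(C_02^j)^{d/2}$ for an absolute constant $C_0$. Hence $\mathbb Em_j\le(C_02^j\delta)^{d/2}$.

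Let $J$ be the largest integer with $C_02^J\delta\le1$; it is nonnegative for large $n$. Then $\mathbb Em_j\le16^{j-J}$ for $0\le j\le J$.

We couple as much mass as possible inside the cubes of level $J$, then inside those of level $J-1$, and so on down to level $0$. The mass coupled at a level $j<J$ is at most $m_{j+1}$, and it moves by at most $\sqrt d\,2^{-j}$.

The remaining mass $m_0$ is coupled arbitrarily. By Cauchy–Schwarz and $\mathbb E|x_1|^4\le3d^2$, its expected cost is at most $Cd(\mathbb Em_0)^{1/2}$. Altogether,

$$\mathbb E\,\mathcal W_2^2(\mu_n,\gamma)\le d\,4^{-J}+d\sum_{j=0}^{J-1}4^{-j}16^{j+1-J}+Cd\,4^{-J}\le C\delta^2d.\qquad∎$$

## D Proof of Lemma 7

It suffices to prove the statement with $200$ in place of $100$, for $v,f$ in a $1/200$-net of the sphere. There are at most $C^d$ such pairs $(v,f)$.

Fix one of them, and count the pairs $i\le n/2<j$ that satisfy the four inequalities. By (1.2), each pair does so with the same probability $p\ge(c\Lambda\delta^2)^d$. Disjoint pairs are independent. Two pairs sharing an index both succeed with probability at most $p\,(C\Lambda\delta^2)^d$, because the third point must lie within $2\rho$ of the shared one.

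By Chebyshev's inequality, the count is zero with probability at most

$$\frac C{n^2p}+\frac{C(C\Lambda\delta^2)^d}{np}\le C(c\Lambda)^{-d}+\frac{C^d}n.$$

Since $d\to\infty$ and $d=o(\log n)$, the union bound over the net tends to zero for a sufficiently large constant $\Lambda$. ∎
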